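# A Sanov Bound for Doeblin Chains That Is Optimal, up to Constants, for Every Rate of Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, the best large deviations exponent that can be deduced from the rate at which a Doeblin chain on a countable alphabet converges to equilibrium. It is Sanov's relative entropy, with each term divided by a mixing time whose accuracy is set by the likelihood ratio in that term. For a stationary chain, the resulting bound holds for open or closed convex sets of distributions, at every sample size, with no prefactor. Conversely, for each rate of convergence and each marginal law we construct one chain whose output has that law and asymptotically attains the bound, up to a constant in the exponent, on all open convex sets at once. We deduce the optimal order of Chernoff's bound, and a necessary and sufficient moment condition for a nonnegative function to satisfy exponential bounds on all chains converging at a given rate. For bounded functions whose mean tends to zero we also find the exact leading constant.**

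## I. INTRODUCTION

When a steady-state mean $E_\pi(F)$ is estimated by simulating a Markov chain $\{X_n\}$, the reliability of the estimate is measured by probabilities such as
$$\Pr\Big\{\frac1n\sum_{i=0}^{n-1}F(X_i)\ge E_\pi(F)+\epsilon\Big\}.\tag{1}$$
Kontoyiannis, Lastras-Montaño and Meyn [1] bounded (1) by adapting Csiszár's proof of Sanov's upper bound [2]. For $|F|\le1$, their exponent is asymptotically $\frac12(\alpha\epsilon/m)^2$ under Doeblin's condition $P^m(x,\cdot)\ge\alpha\rho$. To exploit more detailed knowledge of the chain, they also gave the exponent $\frac12(\epsilon/d)^2$, where $d=\sum_nd_n$ and $d_n$ is the worst-case $L^1$ distance to equilibrium after $n$ steps.

We ask how much can be extracted from the *whole* sequence $\{d_n\}$. Let $t(r)$ be the time needed to mix to accuracy $1/\max(r,4)$, and let $q$ be the stationary law of the observations. We show that the worst-case cost of an empirical distribution $\nu$ is, up to absolute constants,
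$$D(\nu\|q)=\sum_y\frac{\nu(y)\log\frac{\nu(y)}{q(y)}-\nu(y)+q(y)}{t\big(\nu(y)/q(y)\big)}.\tag{2}$$
For independent observations $t\equiv1$, and (2) is the relative entropy.

The closest earlier result is due to Chung, Lam, Liu and Mitzenmacher [3]. Their exponent, like Paulin's [4], is inversely proportional to one mixing time, which already removes the square on $d$. They left open whether it is optimal when that mixing time refers to a vanishing accuracy. Bounds that are sharp given an $L^2$ spectral gap appear in [5][6][7]. All of these describe the chain at a single time scale, which, as we will see, cannot suffice in general. The bounds in [8][9] use the Donsker–Varadhan rate function, and so require the transition kernel itself. For unbounded variables, Merlevède, Peligrad and Rio [10] treat mixing rates $e^{-n^a}$ and tails $e^{-u^b}$ with $1/a+1/b>1$, obtaining bounds for (1) that are subexponential in $n$. To our knowledge, neither the exponent (2) nor its optimality has appeared before.

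Section II proves the bound and Section III constructs the chains that attain it. Section IV treats bounded functions and answers the question of [3] for the upper tail. Section V finds the analogue of Cramér's condition.

## II. A SANOV-TYPE BOUND

Let $\{X_n\}$ have a countable state space $A$, kernel $P$ and stationary distribution $\pi$. Write $\|\cdot\|$ for the $L^1$ norm and $H(\cdot\|\cdot)$ for relative entropy. We measure convergence by
$$\bar d_n=\tfrac12\sup_{x,x'}\|P^n(x,\cdot)-P^n(x',\cdot)\|,$$
which is submultiplicative and satisfies $\bar d_n\le d_n\le2\bar d_n$.

A *profile* is a sequence $\delta=\{\delta_n\}$ in $[0,1]$ with $\delta_0=1$, $\delta_{k+n}\le\delta_k\delta_n$, and $\delta_n<1$ for some $n$. A chain *obeys* $\delta$ if $\bar d_n\le\delta_n$ for all $n$. For example, Doeblin's condition gives $\delta_n=(1-\alpha)^{\lfloor n/m\rfloor}$. Put
$$t(r)=\min\{n:\delta_n\le1/\max(r,4)\},\qquad \kappa(r)=r\log r-r+1,\qquad f=\kappa/t.$$

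We observe an *output* $Y_i=\varphi(X_i)$ in a countable set $B$, whose stationary law $q$ is assumed to be strictly positive. Let $L_n$ be the empirical distribution of $Y_0,\dots,Y_{n-1}$. With $r(y)=\nu(y)/q(y)$, definition (2) reads $D(\nu\|q)=\sum_yq(y)f(r(y))$. Let $D^R$ be the same sum with $f(r)$ replaced by $rf(R)/R$ whenever $r>R$.

**Theorem 1.** *Suppose the chain obeys $\delta$. Let $E$ be an event of positive probability determined by $X_0,\dots,X_{n-1}$, and let $\nu$ be the conditional expectation of $L_n$ given $E$. If the chain is stationary, then*
$$-\log P_\pi(E)\ge\frac n{40}D(\nu\|q).$$
*If it starts from any state $x$, then for every $R\ge256$,*
$$-\log P_x(E)\ge\frac n{40}D^R(\nu\|q)-\frac12\log R.$$

**Remarks.**

1) If a set $\mathcal E$ of distributions is closed under countable mixtures, then $E=\{L_n\in\mathcal E\}$ gives $\nu\in\mathcal E$. Hence, for all $n\ge1$,
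$$P_\pi\{L_n\in\mathcal E\}\le\exp\Big\{-\frac n{40}\inf_{\nu\in\mathcal E}D(\nu\|q)\Big\}.\tag{3}$$
Convex sets that are closed in $L^1$ qualify. So do those that are open in the space of distributions, since a small tail of a mixture can be absorbed into its first term.

2) If $\delta_n=\lambda^n$ with $1/4\le\lambda<1$, then $D$ is comparable to the squared Hellinger distance divided by $t(4)$. Thus $D$ interpolates between Hellinger distance and relative entropy.

We first fix some notation. For $j\ge0$ let
$$R_j=4^{2^j},\qquad N_j=t(R_j),\qquad \Phi_j=\frac{\log R_j}{N_j},\qquad\tau=N_0.$$
Submultiplicativity gives $N_j\le N_{j+1}\le2N_j$, so $\Phi_j$ is nondecreasing. Since $\frac25r\log r\le\kappa(r)\le r\log r$ for $r\ge4$,
$$\frac r{4\tau}\le\frac{r\Phi_j}5\le f(r)\le2r\Phi_j,\qquad R_j\le r<R_{j+1}.\tag{4}$$
We also have
$$(\sqrt r-1)^2\le\kappa(r)\ \text{ for all }r,\qquad\kappa(r)\le6(\sqrt r-1)^2\ \text{ for }r\le256.\tag{5}$$
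In the first inequality the difference is $2\sqrt r\,\kappa(\sqrt r)\ge0$. For the second, both functions vanish at $1$, and the ratio $\log r/(1-r^{-1/2})$ of their derivatives is positive, increasing, and below $6$ at $256$.

In Lemmas 1 and 3, $\mathbb P$ is the law of $(X_0,\dots,X_{n-1})$, $\mu$ is any law on $A^n$, and $\nu=E_\mu(L_n)$. We set $\chi=0$ for a stationary start and $\chi=1$ for a start from $x$.

Moderate likelihood ratios are handled by the Hellinger distance, defined by $h(\nu,q)^2=\sum_y(\sqrt{\nu(y)}-\sqrt{q(y)})^2$.

**Lemma 1.** $\;n\,h(\nu,q)^2\le4\tau\,[H(\mu\|\mathbb P)+2\chi]$.

PROOF. The kernel $Q=P^\tau$ satisfies
$$h(\sigma Q,\sigma'Q)^2\le\tfrac14h(\sigma,\sigma')^2.\tag{6}$$
This is an instance of the contraction principle of [11]. To check it on a countable space, let $u(\xi)$ be the smaller of the masses of the positive and negative parts of a signed measure $\xi$. Up to sign, $\xi$ is a positive measure plus $u(\xi)$ times a difference of two distributions, so $u(\xi Q)\le\bar d_\tau u(\xi)$. Now use the identity $h(\sigma,\sigma')^2=\frac12\int_0^\infty s^{-3/2}u(\sigma-s\sigma')\,ds$.

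Fix a residue class of times modulo $\tau$, and let $\sigma_0,\sigma_1,\dots$ be the successive marginals of $\mu$ along it. Put $e_0=h(\sigma_0,\pi)$ and $e_i=h(\sigma_i,\sigma_{i-1}Q)$. Data processing, the chain rule and joint convexity give
$$H(\mu\|\mathbb P)\ge\sum_{i\ge1}H(\sigma_i\|\sigma_{i-1}Q),$$
with the extra term $H(\sigma_0\|\pi)$ on the right when $\chi=0$. Since $H\ge h^2$ and $e_0^2\le2$, we get $\sum_ie_i^2\le H(\mu\|\mathbb P)+2\chi$.

By (6) and the triangle inequality, $h(\sigma_i,\pi)\le\sum_{l\le i}2^{l-i}e_l$. Young's inequality then gives $\sum_ih(\sigma_i,\pi)^2\le4\sum_ie_i^2$. Sum over the residue classes, and apply convexity and data processing to $h^2$. □

Large likelihood ratios involve many time scales at once. The next lemma, a randomized form of Vitali's covering argument, combines them at a cost that does not depend on their number.

**Lemma 2.** *Assign a level $j(i)\ge0$ to each $i$ in a finite set $T$ of integers. Call $S\subset T$ spaced if the windows $(i-N_{j(i)},i]$, $i\in S$, are disjoint. With $w_j=(\sqrt{R_j}-1)/N_j$,*
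$$\exp\Big\{\frac16\sum_{i\in T}\Phi_{j(i)}\Big\}\le\sum_{S\ \mathrm{spaced}}\ \prod_{i\in S}w_{j(i)}.$$

PROOF. Mark each $i$ independently with probability $1/N_{j(i)}$, and scan $T$ in a fixed order of nonincreasing level. Call $i$ *blocked* if its window meets that of a point already kept. *Keep* $i$ if it is marked and not blocked. Let $V=\sum_{i\text{ kept}}\log R_{j(i)}$.

Whether $i$ is blocked is independent of its own mark, so
$$E(V)=E\sum_{i\text{ not blocked}}\Phi_{j(i)}.$$
A kept point $k$ blocks only points of level at most $j(k)$ and at distance less than $N_{j(k)}$. The values $\Phi_{j(i)}$ of these points sum to at most $2N_{j(k)}\Phi_{j(k)}=2\log R_{j(k)}$. Therefore $\sum_{i\in T}\Phi_{j(i)}\le3E(V)$.

Every subset of the kept points is spaced and marked, so
$$e^{V/2}\le\sum_{S\ \mathrm{spaced}}\ \prod_{i\in S}\big(\sqrt{R_{j(i)}}-1\big)\mathbb I\{i\text{ marked}\}.$$
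Take expectations and use Jensen's inequality. □

**Lemma 3.** *If $B_2,\dots,B_J\subset B$ are disjoint and $\nu(B_j)\ge R_j\,q(B_j)$ for each $j$, then*
$$n\sum_{j=2}^J\nu(B_j)\Phi_j\le7\big[H(\mu\|\mathbb P)+\chi\log(2\sqrt{R_J})\big].$$

PROOF. Let $G=\Phi_j/6$ on $B_j$ and $G=0$ elsewhere. By Lemma 2,
$$e^{\sum_iG(Y_i)}\le Z:=\sum\prod_{l=1}^kw_{j_l}\mathbb I\{Y_{i_l}\in B_{j_l}\}.$$
The sum is over $k\ge0$, levels $j_1,\dots,j_k$, and times $0\le i_1<\dots<i_k<n$ with $i_l-i_{l-1}\ge N_{j_l}$ for $l\ge2$.

From any state, the probability that the output lies in $B_j$ after $g$ steps is at most $q(B_j)+\delta_g$. Put
$$a=\sum_jw_jq(B_j),\qquad b_g=\delta_g\sum_{j:N_j\le g}w_j,\qquad b=\sum_gb_g,\qquad a'=\frac a{1-b}.$$
Since $\sum_{g\ge N_j}\delta_g\le N_j/(R_j-1)$, we have $b\le\sum_{j\ge2}(\sqrt{R_j}+1)^{-1}<1/15$.

Let $z_m$ be the supremum, over the state at a selected time, of the expected total weight of all continuations within the next $m$ steps, including the empty one. The Markov property gives
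$$z_m\le1+\sum_{g=1}^m(a+b_g)z_{m-g},$$
so by induction $z_m\le(1+a')^m/(1-b)$. Decomposing according to the first selected time,
$$E_\pi(Z)\le1+a\sum_{m<n}z_m\le(1+a')^n.$$
From a start at $x$ there is an additional term, at most
$$\frac{(1+a')^n}{1-b}\sum_jw_j\sum_{i\ge0}\delta_i\le\frac{(1+a')^n}{1-b}\sum_{j=2}^J\sqrt{R_j}\le\frac87\sqrt{R_J}\,(1+a')^n.$$
Here we used $\sum_{i\ge0}\delta_i\le N_jR_j/(R_j-1)$. In both cases $\log E(Z)\le na'+\chi\log(2\sqrt{R_J})$.

The variational formula for relative entropy now gives
$$H(\mu\|\mathbb P)\ge\frac n6\sum_j\nu(B_j)\Phi_j-na'-\chi\log(2\sqrt{R_J}).$$
Finally, $w_jq(B_j)\le\nu(B_j)\Phi_j/(\sqrt{R_j}\log R_j)\le\nu(B_j)\Phi_j/88$. Hence $a'\le\frac1{42}\sum_j\nu(B_j)\Phi_j$, and $\frac16-\frac1{42}=\frac17$. □

PROOF OF THEOREM 1. As in [1][2], take $\mu=\mathbb P(\cdot\mid E)$, so that $H:=H(\mu\|\mathbb P)=-\log\mathbb P(E)$. Given $R\ge256$, choose $J\ge2$ with $R_J\le R<R_{J+1}$. Let $B_j=\{R_j\le r<R_{j+1}\}$ for $2\le j<J$, and $B_J=\{r\ge R_J\}$. By (4), (5) and Lemmas 1 and 3,
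$$nD^R(\nu\|q)\le\frac{6n}\tau h(\nu,q)^2+2n\sum_j\nu(B_j)\Phi_j\le38H+\chi(58+7\log R).$$
The right side is at most $40H+20\chi\log R$, which proves the second claim. For the first, take $\chi=0$, let $R\to\infty$ and use Fatou's lemma. □

## III. WORST-CASE CHAINS

We now show that, for every profile and every marginal law, only the constant in (3) can be improved.

**Theorem 2.** *For every profile $\delta$ and every strictly positive distribution $q$ on a countable set $B$, there is a countable-state chain, with an output of stationary law $q$, such that:*

*(i) For each $n\ge1$ there is a distribution $\rho_n$ with $P^n(x,\cdot)\ge(1-\delta_n)\rho_n$ for all $x$. In particular, the chain obeys $\delta$.*

*(ii) For every $L^1$-open set $\mathcal E$ of distributions on $B$,*
$$\liminf_{n\to\infty}\frac1n\log P_\pi\{L_n\in\mathcal E\}\ge-70\inf_{\nu\in\mathcal E}D(\nu\|q).$$

*If $B$ is finite, the chain can be taken to have finitely many states.*

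**Remarks.**

1) The chain does not depend on $\mathcal E$. By (i), assuming Doeblin's minorization at every time scale would not improve the order of the exponent either.

2) This is a worst-case statement, and the state space is larger than $B$. A particular chain may do much better than (3).

3) Like the extremal chain of [5], ours repeats independent samples from $q$. Geometric holding times would force merely exponential convergence, so we use two registers instead. The first is a discrete random covering, in the spirit of [12]. It forgets its past in $\tau$ steps, yet changes its symbol at rate only $O(1/\tau)$. The second supplies rare long holds.

*The construction.* Let $s_j=e^{-2\Phi_j}$, which is nonincreasing in $j$. Let $\beta=1-s_0=1-16^{-1/\tau}$, so that
$$\frac{15}{16\tau}\le\beta\le2\Phi_0<\frac3\tau.\tag{7}$$
At each time $i$ draw the following inputs, all independent:

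- $U_i$, uniform on $[0,1]$;
- a symbol $\xi_i\sim q$;
- a type $J_i$, with $\Pr\{J_i=j\}=2^{-j-1}$ for $j\ge0$;
- $M_i\in\{0,\dots,\tau-1\}$, with $\Pr\{M_i\ge k\}=2/(k+2)$ for $0\le k<\tau$.

The *short register* holds a pair $(y,k)$ with $y\in B$ and $0\le k<\tau$. The *long register* is either empty or holds a triple $(z,j,l)$ with $z\in B$ and $0\le l<N_j$.

Call time $i$ a *reset* if $U_i>s_0$. At a reset the registers become $(\xi_i,\tau-1)$ and $(\xi_i,J_i,N_{J_i}-1)$. At any other time:

- the short register becomes $(\xi_i,M_i)$ if $M_i\ge k$, and $(y,k-1)$ otherwise;
- the long register becomes $(z,j,l-1)$ if it is nonempty, $l\ge1$ and $U_i\le s_j$, and is empty otherwise.

The output is $z$ if the long register is nonempty, and $y$ if it is empty.

If $B$ is finite, replace $J_i$ by $\min(J_i,j^*)$, where $R_{j^*}\ge1/\min q$. The state space is then finite. The argument below uses only types $j\le j^*$, each of which still has probability at least $2^{-j-1}$.

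Running the inputs over all integer times gives a stationary version of the chain. Its output is one of the $\xi_i$, with an index independent of all the symbols, so it has law $q$.

The resets cut the trajectory into i.i.d. *cycles* of mean length $1/\beta$. Call their law $P_c$. Given the timing of a cycle, the symbols loaded into the registers during it are i.i.d. with law $q$. Let $\bar m$ be their expected number.

**Lemma 4.** $\;\beta\bar m\le7/\tau$.

PROOF. Put the reset at time $0$. At time $i$ of the cycle, the short counter equals
$$\max\Big\{\tau-1-i,\ \max_{0\le g<i}(M_{i-g}-g)\Big\}\ \ge\ K:=\max_{g\ge0}(M_{i-g}-g).$$
For $0\le k\le\tau$,
$$\Pr\{K<k\}=\prod_{l=k}^{\tau-1}\frac l{l+2}=\frac{k(k+1)}{\tau(\tau+1)}.$$
The resets are independent of the $M_i$. So each step after the reset loads a symbol with probability at most
$$E\Big(\frac2{K+2}\Big)=\sum_{k=0}^{\tau-1}\frac{4(k+1)}{(k+2)\tau(\tau+1)}\le\frac4\tau.$$
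Hence $\beta\bar m\le\beta+4/\tau$, and (7) applies. □

PROOF OF THEOREM 2. (i) We first show that
$$s_j^n\le\delta_n\qquad\text{for }1\le n<N_j.\tag{8}$$
Let $k=\lfloor(N_j-1)/n\rfloor\ge1$, so that $kn<N_j\le2kn$. Then $\delta_n^k\ge\delta_{kn}>1/R_j$, and so $\delta_n\ge R_j^{-2n/N_j}=s_j^n$.

Let $C_n$ be the event that $U_1,\dots,U_n\le s_j$ for some $j\ge0$ with $N_j>n$. These events are nested in $j$, so (8) gives $\Pr(C_n)\le\delta_n$.

We claim that outside $C_n$ the state $X_n$ does not depend on $X_0$. This is clear if a reset occurs. If none does, then $U_1,\dots,U_n\le s_0$, so $n\ge\tau$. The long register is then empty, since its survival would put us in $C_n$. For the short register, give the initial entry the expiry time $k<\tau$, and give input $i$ the expiry time $i+M_i$. The register holds the earliest entry among those with the latest expiry. Input $n$ expires after the initial entry, which is therefore irrelevant.

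This proves (i), with $\rho_n$ the law of $X_n$ given the complement of $C_n$.

(ii) Fix $\nu\in\mathcal E$ with $D(\nu\|q)<\infty$. Let $B_*=\{r<4\}$ and $B_j=\{R_j\le r<R_{j+1}\}$ for $j\ge0$. Put $v=\nu(B_*)$ and $\nu'=\nu(\cdot\mid B_*)$, omitting all terms involving $B_*$ if $v=0$. Define
$$\lambda_*=v\beta,\qquad\lambda_y=\frac{2\nu(y)}{N_j+1}\quad(y\in B_j),\qquad\lambda=\lambda_*+\sum_{y\notin B_*}\lambda_y.$$
For $y\in B_j$ and $1\le l\le N_j$, let $C_{y,l}$ be the event that a cycle starts with symbol $y$ and type $j$, has length $l$, and keeps its long register nonempty throughout. Then
$$P_c(C_{y,l})\ge2^{-j-1}q(y)s_j^{l-1}\beta.$$

Define a new cycle law $Q_c$ as follows.

- With probability $\lambda_*/\lambda$, keep the original law of the timing and draw the loaded symbols from $\nu'$.
- With probability $\lambda_y/\lambda$, where $y\in B_j$, choose $l$ uniformly from $\{1,\dots,N_j\}$ and sample from $P_c(\cdot\mid C_{y,l})$.

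Under $Q_c$ a cycle has mean length $1/\lambda$, and it outputs each $y\in B$ an average of $\nu(y)/\lambda$ times. By the renewal-reward theorem and Scheffé's lemma, i.i.d. $Q_c$-cycles give $\|L_n-\nu\|\to0$ almost surely.

The components of $Q_c$ are mutually singular, because they differ in their first symbol or their length. Consequently,
$$\lambda H(Q_c\|P_c)=\lambda\log\frac\beta\lambda+\lambda_*\log v+\lambda_*\bar mH(\nu'\|q)+\sum_j\sum_{y\in B_j}\frac{\lambda_y}{N_j}\sum_{l=1}^{N_j}\log\frac{\lambda_y}{\beta N_jP_c(C_{y,l})}.$$
We bound the four terms using $\Sigma=\sum_j\nu(B_j)\Phi_j\ge(1-v)\Phi_0$.

The first is at most $\beta-\lambda\le\beta(1-v)\le2\Sigma$. The second is nonpositive.

For the third, $v-v\log v\le1$ gives
$$vH(\nu'\|q)\le\sum_{B_*}q\,\kappa(r)+1-q(B_*)\le\sum_{B_*}q\,\kappa(r)+\frac{1-v}4.$$
By Lemma 4, the third term is at most $7\sum_{B_*}qf(r)+2\Sigma$.

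In the fourth, $\beta N_j\ge15/16$ and $r(y)<R_j^2$, so the average over $l$ is at most
$$\log\frac{2^{j+2}r(y)}{(\beta N_j)^2}+(N_j-1)\Phi_j\le5\log R_j.$$
The fourth term is thus at most $10\Sigma$. Altogether, by (4),
$$\lambda H(Q_c\|P_c)\le7\sum_{B_*}qf(r)+14\Sigma\le70D(\nu\|q).\tag{9}$$

We finish with the standard change of measure. Condition on a reset at time $0$, which has probability $\beta$. Fix $\eta>0$ and let $k=\lceil(1+\eta)\lambda n\rceil$. Let $E_n$ be the event that the first $k$ cycles cover $[0,n)$ and $L_n\in\mathcal E$. Then $Q_c^{\otimes k}(E_n)\to1$, while data processing gives
$$-Q_c^{\otimes k}(E_n)\log P_c^{\otimes k}(E_n)\le kH(Q_c\|P_c)+\log2.$$
Divide by $n$, use (9), and let $n\to\infty$ and then $\eta\to0$. □

## IV. BOUNDED FUNCTIONS

Fix a profile $\delta$ and $0<p<c<1$. Define the worst-case exponent
$$I(p,c)=\inf\ \liminf_{n\to\infty}-\frac1n\log P_\pi\Big\{\sum_{i<n}F(X_i)\ge nc\Big\},$$
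where the infimum is over chains obeying $\delta$ and functions $F:A\to[0,1]$ with mean $p$. Write $H(c\|p)$ for the binary relative entropy, which is Hoeffding's exponent in the independent case [13].

**Corollary 1.** *We have*
$$\frac1{80}\,\frac{H(c\|p)}{t(c/p)}\le I(p,c)\le350\,\frac{H(c\|p)}{t(c/p)}.$$
*The exponent on the left is valid for every $n$, with no prefactor.*

PROOF. Adjoin to $X_i$ a conditionally independent bit $Y_i$ with mean $F(X_i)$. The enlarged chain still obeys $\delta$. Theorem 1 gives the exponent $H(c'\|p)/[40\,t(c'/p)]$ for some $c'\ge c$. Convexity gives $H(c'\|p)\ge(c'/c)H(c\|p)$. Also, for $r'\ge r\ge1$,
$$t(r')\le\Big\lceil\frac{\log\max(r',4)}{\log\max(r,4)}\Big\rceil t(r)\le\frac{2r'}r\,t(r).$$
Together these prove the left inequality.

For the right one, take $q$ and $\nu$ to be Bernoulli with means $p$ and $c'>c$. If $c'\le4p$, then $D(\nu\|q)=H(c'\|p)/t(c'/p)$. Otherwise, the term of $D$ at $y=0$ is at most $c'/\tau\le4pf(c'/p)$, by (4). In either case $D(\nu\|q)\le5H(c'\|p)/t(c/p)$. Apply Theorem 2 and let $c'\downarrow c$. □

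**Remarks.**

1) Taking $p=1/2$ shows that the best exponent for (1) with $|F|\le1$ and $0<\epsilon<1$ has order $\epsilon^2/\tau$, however fast $\delta_n$ decays after time $\tau$. Under Doeblin's condition, $\tau$ has order $m/\alpha$. The rest of the profile matters only for large likelihood ratios.

2) Consider all chains that mix to total variation accuracy $\varepsilon\le1/8$ within $T$ steps, and let $c=(1+\eta)p\le1/2$. The exponent in [3] has order $p\min(\eta^2,\eta)/T$. This class contains every chain obeying $\varepsilon^{\lfloor n/T\rfloor}$, and all its members obey $(2\varepsilon)^{\lfloor n/T\rfloor}$. By Corollary 1, its worst-case exponent has order
$$\frac{p\eta}T\,\log\min\{1+\eta,\ 1/\varepsilon\}.$$
So the upper-tail bound of [3] has optimal order when either $\eta$ or $1/\varepsilon$ stays bounded, and it loses an unbounded factor when both grow.

As $p\to0$ with $c$ fixed, a separate argument gives the exact leading constant, uniformly over profiles.

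**Theorem 3.** *Let $g_m=-\log\max(p,\delta_m)$ and $\Gamma=\max_{m\ge1}g_m/m$. Then*
$$\Big(c-\frac3{\log(1/p)}\Big)\Gamma\le I(p,c)\le c\,\Gamma.$$

PROOF. If $m$ attains the maximum and $k=\lfloor\log(1/p)/g_m\rfloor$, then $g_{km}\ge kg_m$, so $km$ attains it too. We may therefore assume $g_m\ge\frac12\log(1/p)$. For every $x$,
$$E_x\big(e^{g_mF(X_m)}\big)\le1+(p+\delta_m)e^{g_m}\le3.$$
Splitting into residue classes modulo $m$ as in [13], Hölder's inequality gives $E_\pi\exp\{\Gamma\sum_{i<n}F(X_i)\}\le3^{n/m}$. Hence $I(p,c)\ge\Gamma(c-(\log3)/g_m)$, which gives the left inequality.

For the right one, let $N=\min\{n:\delta_n\le p\}$. Consider the chain on $\{0,\dots,N\}$ that moves from $k$ to $\min(k+1,N)$ with probability $e^{-\Gamma}$, and to $0$ otherwise. It has $\bar d_n\le e^{-n\Gamma}\le\delta_n$ for $n<N$, and $\bar d_n=0$ for $n\ge N$. Moreover, $\pi(N)=e^{-N\Gamma}\le p$. Set $F(N)=1$, and elsewhere give $F$ the constant value that makes its mean $p$. The probability of spending the first $\lceil nc\rceil$ steps at $N$ is at least $\pi(N)e^{-nc\Gamma}$. □

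## V. UNBOUNDED FUNCTIONS

For independent samples, exponential bounds require a finite exponential moment. To state the analogue for a profile $\delta$, define the nondecreasing function
$$\Psi(u)=u\cdot\min\{n\ge1:\delta_n\le e^{-nu}\},\qquad u\ge0,$$
with $\Psi(u)=\infty$ if there is no such $n$. It is finite for $u\le\Phi_0$.

**Theorem 4.** *Fix $\delta$, $q$ and $F:B\to[0,\infty)$. Suppose that*
$$E_q\big(e^{\Psi(\theta F)}\big)<\infty\quad\text{for some }\theta>0.\tag{10}$$
*Then $E_q(F)<\infty$, and for each $c>E_q(F)$ there is a $\gamma>0$ such that*
$$P_\pi\Big\{\sum_{i<n}F(Y_i)\ge nc\Big\}\le e^{-\gamma n}$$
*for all $n$ and all chains that obey $\delta$ and have output law $q$. If (10) fails, then for the chain of Theorem 2 this probability is $e^{-o(n)}$ for every real $c$.*

**Remarks.**

1) Condition (10) takes the following forms, each for some $\theta>0$.

| Profile | Condition on $F$ |
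|---|---|
| $\delta_n=\lambda^n$, $0<\lambda<1$ | $F$ is bounded |
| $\delta_n=1/n!$ | $E_q\exp(e^{\theta F})<\infty$ |
| $\delta_n=e^{-n^a}$, $a>1$ | $E_q\exp(\theta F^{a/(a-1)})<\infty$ |
| $\delta_n=0$ eventually | $E_q\exp(\theta F)<\infty$ |

The third row settles, for Doeblin chains, the boundary case $1/a+1/b=1$ excluded in [10].

2) Suppose that all $\delta_n>0$ and $F$ is unbounded. Any finitely many of the constraints $\bar d_n\le\delta_n$ are implied by a profile $\lambda^n$ with $\lambda>0$ small. By the first row, no bound that uses only finitely many of them can have a positive exponent. Theorem 1 gives one whenever (10) holds.

PROOF. For $r\ge4$ and $u>0$ we claim that
$$\log r\ge\Psi(u)\ \Rightarrow\ \frac{\log r}{t(r)}\ge\frac u2,\qquad\quad\log r\le\Psi(u)\ \Rightarrow\ \frac{\log r}{t(r)}\le u.\tag{11}$$
For the first implication, submultiplicativity gives $t(r)\le\lceil\log r/\Psi(u)\rceil\Psi(u)/u\le(2\log r)/u$. For the second, if $ut(r)<\log r$, then $\delta_{t(r)}\le e^{-ut(r)}$, so $\Psi(u)\le ut(r)<\log r$.

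Assume (10). Since $\Psi(u)\ge u$ and $\Psi(u/2)\le\Psi(u)/2$, after halving $\theta$ we have $E_q(Fe^{\Psi(\theta F)})<\infty$. Let $\nu$ be any distribution and write $D=D(\nu\|q)$. By (4) and (5), $h(\nu,q)^2\le4\tau D$, so $\|\nu-q\|\le4\sqrt{\tau D}$.

At each $y$, either $r\le4e^{\Psi(\theta F)}$, or (11) gives $f(r)\ge r\theta F/5$. Splitting $F$ at a level $K$ therefore yields
$$E_\nu(F)\le E_q(F)+4K\sqrt{\tau D}+4E_q\big(Fe^{\Psi(\theta F)}\mathbb I\{F>K\}\big)+\frac{5D}\theta.$$
Choose $K$ so that the third term is at most $(c-E_q(F))/2$. Then $D$ is bounded away from zero on $\{\nu:E_\nu(F)\ge c\}$, and Theorem 1 applies.

Now suppose (10) fails, so that $F$ is unbounded. Fix $c>0$, $\theta>0$ and $K>c+1$. We have
$$\sum_{F\ge K}q\,(e^{\Psi(\theta F)}-1)=\infty.$$
Indeed, if $\Psi(\theta K)<\infty$ the omitted terms have a finite sum, and otherwise every term is infinite. So there is a finitely supported measure $\zeta$ on $\{F\ge K\}$ with
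$$0\le\zeta\le q\,(e^{\Psi(\theta F)}-1),\qquad\sum_y\zeta(y)F(y)=c+1.$$
The distribution $\nu=(1-\zeta(B))q+\zeta$ has $E_\nu(F)>c$ and $r\le e^{\Psi(\theta F)}$.

Where $r<4$, we have $f(r)\le|r-1|$. Where $r\ge4$, we have $\nu\le\frac43\zeta$, and (11) gives $qf(r)\le\theta\nu F$. Hence
$$D(\nu\|q)\le(c+1)\Big(\frac2K+\frac{4\theta}3\Big),$$
which can be made arbitrarily small. By Fatou's lemma the set $\{\nu:E_\nu(F)>c\}$ is open, and Theorem 2 completes the proof. □

## REFERENCES

[1] I. Kontoyiannis, L. A. Lastras-Montaño and S. P. Meyn, "Relative entropy and exponential deviation bounds for general Markov chains," *Proc. IEEE ISIT*, 2005.

[2] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[3] K.-M. Chung, H. Lam, Z. Liu and M. Mitzenmacher, "Chernoff–Hoeffding bounds for Markov chains: Generalized and simplified," *Proc. STACS*, 2012; arXiv:1201.0559.

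[4] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, 2015.

[5] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Ann. Appl. Probab.*, vol. 14, 2004.

[6] S. Rao and O. Regev, "A sharp tail bound for the expander random sampler," arXiv:1703.10205, 2017.

[7] J. Fan, B. Jiang and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] V. Moulos and V. Anantharam, "Optimal Chernoff and Hoeffding bounds for finite state Markov chains," arXiv:1907.04467, 2019.

[9] R. Cerf, "A martingale minimax exponential inequality for Markov chains," preprint, 2022.

[10] F. Merlevède, M. Peligrad and E. Rio, "A Bernstein type inequality and moderate deviations for weakly dependent sequences," *Probab. Theory Relat. Fields*, vol. 151, 2011.

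[11] J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta and G. Zbăganu, "Relative entropy under mappings by stochastic matrices," *Linear Algebra Appl.*, vol. 179, 1993.

[12] B. B. Mandelbrot, "Renewal sets and random cutouts," *Z. Wahrsch. Verw. Gebiete*, vol. 22, 1972.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
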